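# When the Solution Leaks Nothing: An Asymptotically Sharp Privacy Threshold for Multi-agent Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryptography can hide how a distributed constraint satisfaction problem is solved, but each agent must still be told its part of the solution. What this reveals is called *semi-private information*, and privacy guarantees routinely exempt it. We determine when the exemption is needed for information about the problem, in terms of the parameters of the Lovász Local Lemma. Call a randomized solver *leak-free* if the distribution of the values received by any coalition depends only on the constraints that the coalition already knows. Consider all problems in which each constraint has arity at most $k$ and forbids at most a fraction $p$ of its tuples, and each variable is in at most $\Delta$ constraints. For fixed $k\ge2$ and $\gamma<1$, and all sufficiently large $\Delta$, we prove that a leak-free solver exists when $p\Delta^k\le\gamma$. When $p\Delta^k=1$ and $\Delta\ge2$, none exists, even for satisfiable, acyclic problems. We do not show that the solver near the threshold is efficient. For $p<(100k2^k\Delta)^{-k}$, we give a leak-free solver that runs in expected linear time when $k$, $\Delta$ and the domain size are fixed.

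## 1. Introduction

Agents who coordinate their decisions often wish to keep their constraints, their partners, and even their participation secret. Léauté and Faltings (2013) study this problem for *Distributed Constraint Satisfaction Problems (DisCSPs)*, and give algorithms that protect agent, topology, constraint and decision privacy to various degrees. Their guarantees exclude *semi-private information*: whatever an agent can deduce from its initial knowledge and its own values in the solution.

Stronger cryptography cannot remove this exception, since a trusted third party would cause the same leak. A problem usually has many solutions, however, and the leak depends on how one is chosen. We ask when the choice can be made so that no coalition learns anything about the rest of the problem.

### 1.1 Motivating Examples

Suppose that four agents on a path must be properly colored with $q\ge3$ colors. Under a uniformly random solution, the two endpoints agree with probability $(q-2)/(q-1)^2$. Without the middle edge, the probability is $1/q$. By comparing colors, the endpoints therefore obtain evidence about a constraint that involves neither of them. Choosing uniformly does not suffice.

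Next, suppose that each airline must receive one bundle of airport slots from its own list. It shares a constraint with each of at most $\Delta$ competitors, and for each competitor at most a fraction $p$ of the pairs of bundles clash. The Local Lemma provides an allocation when $p$ is of order $1/\Delta$. Our results show that privacy against all coalitions can be guaranteed up to $p=(1-o(1))/\Delta^2$, and not at $1/\Delta^2$.

### 1.2 Three Results on Semi-private Information

Let $\mathcal P(k,\Delta,p)$ be the class of problems described in the abstract. Its three parameters are public. There is no bound on the number of agents or on the size of coalitions.

1. *Below the threshold, nothing about the problem has to leak.* For $k\ge2$, $\gamma<1$ and $\Delta\ge\Delta_0(k,\gamma)$, the class $\mathcal P(k,\Delta,\gamma\Delta^{-k})$ has a leak-free solver (Theorem 1). Both correctness and privacy are exact.
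2. *At the threshold, leaks are inevitable.* For $k,\Delta\ge2$, the class $\mathcal P(k,\Delta,\Delta^{-k})$ has none (Theorem 2).
3. *Further below the threshold, privacy is cheap.* For $p<(100k2^k\Delta)^{-k}$, with $k$, $\Delta$ and the domain size fixed, a leak-free solution can be sampled in expected linear time (Theorem 3).

Solutions exist whenever $ekp\Delta\le1$ (Erdős & Lovász, 1975). For fixed arity, privacy thus lowers the tolerable degree from order $1/p$ to $(1+o(1))p^{-1/k}$.

Section 2 gives definitions and reviews earlier work. Section 3 introduces the *Cascade* construction, and Section 4 takes it up to the threshold. Section 5 proves the matching impossibility result. Section 6 presents the efficient variant and a distributed protocol.

## 2. Preliminaries

### 2.1 Distributed Constraint Satisfaction

**Definition 1 (DisCSP).** An instance consists of a finite set $V$ of named variables, each owned by an agent, finite nonempty domains $D_v$, and constraints. A constraint has a nonempty scope of variables and forbids some assignments to that scope. A *solution* assigns every variable and violates no constraint.

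Two distinct variables are *neighbors* if they share a constraint. A *literal* is a variable together with a value, and a partial assignment $y$ is a set of literals on distinct variables. We write $y-S$ for $y$ with the variables in $S$ erased. When the variable $u$ is understood, $y+a$ denotes $y$ extended by $u=a$. Put
$$\pi(y)=\prod_{v\in\operatorname{dom}y}|D_v|^{-1}.$$
The *mass* of a set of partial assignments is the sum of $\pi$ over that set.

### 2.2 Privacy in DisCSPs

#### 2.2.1 Privacy Definitions

We adopt the initial knowledge assumptions of Léauté and Faltings (2013). The *view* of a set $A$ of variables consists of their names and domains, and of all constraints whose scope meets $A$, including the names and domains of the variables in those scopes. A coalition that owns $A$ knows this view from the start.

**Definition 2 (Leak-free solver).** A *solver* for a class assigns to each instance a probability distribution on its solutions. It is *leak-free* if, whenever a set $A$ has the same view in two instances, its values have the same joint distribution in both.

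Whatever its prior beliefs about the instance, a coalition then holds the same beliefs after seeing its values. It can still infer that its neighbors' decisions satisfy the constraints it shares with them.

#### 2.2.2 Previous Work

**Protecting the computation.** Semi-private information was introduced by Faltings, Léauté and Petcu (2008). Tassa, Grinshpoun and Yanai (2019) address collusion in constraint optimization. Topology-hiding computation (Moran, Orlov, & Richelson, 2015; Akavia, LaVigne, & Moran, 2020) conceals everything except a coalition's inputs, neighborhoods and outputs. These protocols do not control what the outputs reveal.

**Choosing the output.** Beimel, Malkin, Nissim and Weinreb (2007) study search algorithms whose output reveals no more than the set of solutions. Definition 2 requires more, since the set of solutions itself reveals other agents' constraints.

**Non-signaling distributions.** Definition 2 is a non-signaling condition in the sense of Gavoille, Kosowski and Markiewicz (2009), with the radius fixed by the agents' initial knowledge. The closest positive result is the one-dependent coloring of paths by Holroyd and Liggett (2016), who also point out its relevance to privacy. Timár (2024) and Akbari et al. (2025) extend finite dependence to colorings of bounded-degree graphs. Running a greedy algorithm along such a coloring confines the leak to a radius that grows with $\Delta$, but does not eliminate it.

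**Lower bounds.** Our hard instances are a hypergraph form of sinkless orientation, which Brandt et al. (2016) used against the distributed Local Lemma. Brandt and Göttlicher (2026) prove a superconstant locality bound for sinkless orientation in an online model. The obstruction for $k=2$ is thus essentially known. Section 5 gives a short direct proof for our model and every arity.

## 3. Cascade: Solving by Signed Repairs

Fix a family of nonempty partial assignments, called *nogoods*. A partial assignment is *valid* if it contains none of them. This section gives a criterion for the existence of a distribution on valid assignments whose marginal on each set $A$ depends only on the nogoods inside $A$.

### 3.1 Overview of the Algorithm

Cascade repairs conflicts by resampling, as in the algorithm of Moser and Tardos (2010). Some repairs have negative weight, and these cancel the influence of unobserved variables. We will have to prove that the result is a probability distribution.

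Fix an order on the variables and, for each variable $u$, an order on the nogoods. Within a set $A\subseteq V$, a *state* is a valid partial assignment, and its *holes* are the unassigned variables of $A$.

> **Algorithm 1: one attempt.**
> 1. Let $u$ be the first hole. Draw a value $a$ for $u$, with weight $\pi(a)$.
> 2. While the assignment contains a nogood, *fire* the first one, $\sigma$, in the order of $u$: choose a nonempty $S\subseteq\operatorname{dom}\sigma$, with weight $(-1)^{|S|+1}$, and erase $S$.

Every nogood fired involves $u$. A *history* is a starting state followed by attempts until no hole remains. Its weight is the product of the weights chosen. Each occurrence of a literal, whether initial or drawn, is *final* if it is never erased, and *transient* otherwise.

An attempt is *idle* if its first firing erases only $u$, which restores the state. Any other attempt is a *move*. A history is *reduced* if it consists of moves.

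### 3.2 Algorithm Properties

Given $\varepsilon\in(0,1)$, put $\kappa=4/\varepsilon$. The *cost* of a reduced history is the product of $\kappa\pi(\ell)/\varepsilon$ over its transient literals $\ell$.

**Lemma 1.** *Assume the following.*

*(a) For every valid $y$ and $u\notin\operatorname{dom}y$, the values $a$ that make $y+a$ invalid have mass at most $1-\varepsilon$.*

*(b) For all $H\subseteq A\subseteq V$ and every valid assignment $x$ of $A$, the reduced histories that start from any state with hole set $H$ and end in $x$ have finite total cost. If $|H|=1$, those with a transient literal have total cost at most $\varepsilon/2$.*

*Then there is a probability distribution on the valid assignments of $V$ whose marginal on each $A$ depends only on the domains and nogoods inside $A$. Disjoint sets $A,B$ are independent if no nogood inside $A\cup B$ meets both.*

*Proof.* **Convergence.** A history from $y$ to $x$ has absolute weight
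$$\frac{\pi(x)}{\pi(y)}\prod_{\ell\text{ transient}}\pi(\ell).$$
By (a), summing over the idle attempts that precede a move gives a factor in $[1,1/\varepsilon]$. A reduced history with $m$ transient literals has $m+|H|$ moves. By (b), the histories therefore have finite total absolute weight.

By (a), every state can be completed with positive weight. Hence the total absolute weight of unfinished sequences of $t$ attempts tends to zero as $t\to\infty$. Let $G_A(y)$ be the signed measure of the end state, starting from $y$.

**Erasing a variable.** Step 2 amounts to passing once through the nogoods that involve $u$, firing each one that is present. Let $\partial_w$ denote erasure of $w$. If $w\notin\operatorname{dom}\sigma$, processing $\sigma$ commutes with $\partial_w$. If $w\in\operatorname{dom}\sigma$, processing $\sigma$ has no effect once $w$ is erased: the choices $S$ and $S\cup\{w\}$ cancel in pairs, leaving only $S=\{w\}$.

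So under $\partial_w$, an attempt at $w$ disappears, and an attempt at $u\ne w$ becomes the attempt at the first hole within $A-w$. The weighted average of $G_{A-w}(y-w)$ is thus unchanged by an attempt. Iterating and passing to the limit gives
$$\partial_wG_A(y)=G_{A-w}(y-w).\tag{1}$$

**Induction.** Let $\mu_\emptyset$ be the unit mass. For $v\in A$, define
$$\mu_A=\sum_y\mu_{A-v}(y)\,G_A(y),\qquad f_A=\mu_A/\pi.$$
We show by induction on $|A|$ that $\mu_A$ does not depend on $v$, and that:

1. $\partial_w\mu_A=\mu_{A-w}$ for all $w\in A$;
2. on valid $x$, $f_A(x)=\sum_{u\in A}g_u(x-u)$ for some functions $g_u$;
3. on valid $x$, $\ \tfrac12\le f_A(x)/f_{A-v}(x-v)\le2/\varepsilon$ for all $v\in A$.

Property 1 follows from (1) and the induction hypothesis. Property 2 holds because the last attempt of a history fills the only hole $u$ of $x-u$, with weight $\pi(x_u)$ and no firing.

These two properties determine $f_A$. Indeed, the difference $d$ of two candidates vanishes on invalid assignments, has the form in Property 2, and has mean zero in each variable. Hence
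$$\sum_x\pi(x)d(x)^2=\sum_u\sum_x\pi(x)d(x)g_u(x-u)=0.$$
So $f_A$ depends neither on $v$ nor on the orders, and only on the domains and nogoods inside $A$.

For Property 3 we may now start from any $v$. Summing over the histories that end in $x$, with $y$ denoting the starting state,
$$\frac{f_A(x)}{f_{A-v}(x-v)}=\sum\pm\frac{f_{A-v}(y)}{f_{A-v}(x-v)}\prod_{\ell\text{ transient}}\pi(\ell).\tag{2}$$
Group the histories by their reductions. The reduction without transient literals contributes a number in $[1,1/\varepsilon]$. If a reduction has $m$ transient literals, then $y$ and $x-v$ differ in at most $m$ variables. Erase these variables from $y$ one at a time, and then insert their values from $x$. By induction, $f_{A-v}(y)\le\kappa^mf_{A-v}(x-v)$. By (b), all reductions with $m\ge1$ together contribute at most $\varepsilon^{-1}\cdot\varepsilon/2$ in absolute value. This proves Property 3.

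Thus $\mu_V$ is a probability distribution with marginals $\mu_A$. Finally, if no nogood inside $A\cup B$ meets both sets, then $f_Af_B$ satisfies Properties 1 and 2 by induction, and so equals $f_{A\cup B}$. ∎

## 4. Cascade$^+$: No Leak up to the Threshold

We now choose nogoods that imply the constraints, satisfy Lemma 1, and are known to any coalition that owns their variables.

Fix $k\ge2$ and $\gamma<1$. Choose a rational $\varepsilon\in(0,\frac12)$ with $\gamma<(1-2\varepsilon)^k$, and put $\delta=(1-2\varepsilon)/\Delta$. Every constraint forbids a fraction less than $\delta^k$ of its tuples. Replace each value by as many copies as the denominator of $\delta$, so that every $r_v=\delta|D_v|$ is an integer.

In this section, $O(\cdot)$ hides factors that depend only on $k$. A term $o(1)$ tends to zero as $\Delta\to\infty$, uniformly over instances, with all other constants fixed.

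### 4.1 Replacing a Constraint with Nogoods

The next lemma uses the linear algebra method of bootstrap percolation (Balogh, Bollobás, Morris, & Riordan, 2012; Balister, Bollobás, Lee, & Narayanan, 2018). Parts (a) and (b) follow that method, and (c) is the additional property we need.

**Lemma 2.** *Each constraint $C$, with the domains of its variables, determines a family $\mathcal F_C$ of nogoods within its scope such that:*

*(a) every forbidden tuple contains a member of $\mathcal F_C$;*

*(b) if $y$ contains no member and $u\notin\operatorname{dom}y$, the values $a$ for which $y+a$ contains a member have mass less than $\delta$;*

*(c) for all $\rho$ and all $S$ disjoint from $\operatorname{dom}\rho$, the assignments $\tau$ of $S$ with $\rho\cup\tau\in\mathcal F_C$ have mass at most $8^{k^2}\delta^{|S|}$.*

*Proof.* Let $R$ be the scope. Give each value $a$ of each $v\in R$ a vector $e_a\in\mathbb R^{r_v}$, with all coordinates algebraically independent. For a partial assignment $\sigma$, let $E(\sigma)$ be the subspace of $\bigotimes_{v\in R}\mathbb R^{r_v}$ whose factor is the line through $e_{\sigma_v}$ when $v$ is assigned, and $\mathbb R^{r_v}$ otherwise.

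Let $Y$ be the sum of $E(b)$ over the forbidden tuples $b$. Call $\sigma$ *dead* if $E(\sigma)\subseteq Y$, and let $\mathcal F_C$ consist of the minimal dead assignments. There are fewer than $\prod r_v$ forbidden tuples, so the empty assignment is not dead. Part (a) is immediate. Part (b) holds because any $r_u$ of the vectors of $u$ span $\mathbb R^{r_u}$.

For (c), let $N(\rho,S)$ count the assignments $\tau$. We prove by induction on $i=|S|$ that $N(\rho,S)\le K_i\prod_{v\in S}r_v$, where $K_0=1$ and $K_i=8^iK_{i-1}$. Suppose this fails for some $i\ge1$.

Give each value of each $v\in S$ an independent uniform label in $\{1,\dots,2r_v\}$. This maps each $\tau$ to a cell of a grid. The number of $\tau$ in a given cell has mean $m>4^iK_{i-1}$. Only pairs that share a literal contribute to its variance. Applying the induction hypothesis to each of the at most $2^i$ possible shared parts bounds the variance by $2^iK_{i-1}m$. By Chebyshev's inequality, the cell is empty with probability less than $2^{-i}$. So some labeling leaves fewer than $\prod_{v\in S}r_v$ cells empty.

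A nonzero polynomial of degree less than $r_v$ in each coordinate $v$ is nonzero on at least $\prod(r_v+1)$ cells. It therefore cannot vanish on all occupied cells. Consequently the tensors $\bigotimes_{v\in S}e_{\tau_v}$ span their whole space if a value with label $j$ is given the vector $(1,j,\dots,j^{r_v-1})$. They then also span it for algebraically independent vectors. Hence $\rho$ is dead, contradicting the minimality of $\rho\cup\tau$. ∎

### 4.2 Limiting the Influence of Each Variable

By Lemma 2(b), a variable always retains a fraction $2\varepsilon$ of its values. We must also prevent one variable from ruling out too many values of its neighbors.

For $\alpha\in(0,1]$, define the *$\alpha$-hot sets* of $C$ by downward recursion on size. A partial assignment $\rho$ within the scope is $\alpha$-hot if $\rho\in\mathcal F_C$, or if, for some further variable of the scope, the values $a$ that make $\rho+a$ $\alpha$-hot have mass greater than $\alpha\delta$. Lowering $\alpha$ preserves hotness. For nonempty $S$, the assignments $\tau$ of $S$ that make $\rho\cup\tau$ $\alpha$-hot have mass at most
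$$K_\alpha\delta^{|S|}\ \text{ for every }\rho,\qquad\quad k\alpha\delta\ \text{ if }\rho\text{ is not }\alpha\text{-hot}.\tag{3}$$
Here $K_\alpha$ depends only on $k$ and $\alpha$. The first bound follows from Lemma 2(c) and Markov's inequality, by downward induction on $|\rho|+|S|$. For the second, add the variables of $S$ one at a time and consider the first hot set reached.

We use two levels of hotness. The *coarse* level has $\alpha=\eta$ and $L$ rows. The *fine* level has $\alpha=\eta'\le\eta$ and $L'=\lceil\sqrt\Delta\rceil$ rows. For each level, append a *tag* to the value of $u$: an injection of the constraints on $u$ into a grid with that many rows and $\lceil\Delta/\text{rows}\rceil$ columns. Under $\pi$, two given constraints share a row with probability at most $1/\text{rows}$. Hotness and $\mathcal F_C$ ignore tags.

At each level we use the following terms.

- $C$ is *active at $u$ in $y$* if $y$ contains a hot set of $C$ that involves $u$.
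- Such a hot set is *$u$-minimal* if no proper subset involving $u$ is hot.
- A *cap centered at $u$* is a partial assignment $\rho\cup\rho'$, where $\rho,\rho'$ are $u$-minimal hot sets of two distinct constraints that the tag of $u$ puts in the same row.

**The nogoods of Cascade$^+$ are the members of all the $\mathcal F_C$ and the caps of both levels.** Each has at most $2k$ literals. If $y$ contains no coarse cap centered at $u$, then at most $L$ constraints are coarse-active at $u$. The same holds at the fine level with $L'$.

The order of $u$ lists nogoods by the first of these *classes* that applies:

0. nogoods not involving $u$;
1. fine caps centered at $u$;
2. coarse caps centered at $u$;
3. all others.

An *arrow* is a triple $(C,\rho,t)$. Its *tail* $\rho$ is a nonempty coarse-hot set of $C$, and its *head* $t$ is a variable of $C$ outside $\operatorname{dom}\rho$. We require that no variable of $\rho$ share more than $\sqrt\Delta$ constraints with $t$. In a valid assignment, each variable lies in the tails of at most $M=k2^kL$ arrows.

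**Lemma 3.** *For every $\eta$ there is an $L$, and then for every $\beta>0$ an $\eta'$, such that the following hold for large $\Delta$.*

*(a) Let $y$ be valid and $u\notin\operatorname{dom}y$. Outside a set of values $a$ of mass $O(\eta)$, every nogood in $y+a$ is some $\rho+a\in\mathcal F_C$, where $\rho$ is empty or $(C,\rho,u)$ is an arrow.*

*(b) Let $y$ be any partial assignment and $u\in\operatorname{dom}y$. Consider the nonempty $\nu$, not involving $u$, for which there is a nogood $\sigma$ involving $u$ such that $\nu\subseteq\sigma\subseteq y\cup\nu$ and $y$ contains no nogood of lower class than $\sigma$. These $\nu$ have mass at most $\beta$.*

*Proof.* (a) We exclude three sets of values.

First, exclude the $a$ that turn a non-hot subset of $y$ into a hot set, at either level. By (3), they have mass $O(\eta)$. This removes all caps centered at any $t\ne u$, because at least one of the two constraints of such a cap was not active at $t$ in $y$.

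Second, exclude the $a$ that create a cap centered at $u$. The number $N$ of constraints coarse-active at $u$ in $y+a$ has mean at most $2^kK_\eta$, and is independent of the tag. Given $N$, a coarse cap has probability at most $\min(1,N^2/L)\le N/\sqrt L$. The mass is therefore at most $\eta$ for large $L$. The same argument gives $o(1)$ for fine caps.

Third, at most $k\sqrt\Delta$ variables share more than $\sqrt\Delta$ constraints with $u$, and each lies in $O(L)$ coarse-hot sets $\rho\subseteq y$. Exclude the $a$ with $\rho+a\in\mathcal F_C$ for these sets. By Lemma 2(c), their mass is $O(L\sqrt\Delta\,\delta)=o(1)$.

(b) Call $\rho$ and $\rho'$ the *parts* of a cap. A member of $\mathcal F_C$ is its own single part. Every part is fine-hot.

*Case 1: $\nu$ meets a part $\rho$ that involves $u$.* Put $\nu_1=\nu\cap\rho$. Then $\rho\setminus\nu_1$ is a subset of $y$ that involves $u$.

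If $\sigma$ has class 1, this subset is not fine-hot, by minimality. By (3), the possible $\nu_1$ have mass $O(\eta')$. Otherwise, at most $L'$ constraints are fine-active at $u$ in $y$. These contribute $O(L'K_{\eta'}\delta)=o(1)$, and the other constraints contribute $O(\eta')$.

If $\nu\ne\nu_1$, then $\nu\setminus\nu_1$ completes the other part of a cap, starting from a proper subset that contains the center. That subset lies in $y\cup\nu_1$ and is not hot. By (3), summing over the center, the second constraint and $\nu\setminus\nu_1$ costs a factor $O(1)$.

*Case 2: $\nu$ meets no part that involves $u$.* Then $\sigma=\rho\cup\rho'$ has class 3 and is centered at some $t\ne u$, where $\rho\subseteq y$ involves $u$ and $\nu\subseteq\rho'$. Let $C,C'$ be the constraints of $\rho,\rho'$. The constraint $C$ is active at $u$ in $y$, and leaves at most $k$ choices for $t$. By minimality, $\rho'\setminus\nu$ is not hot.

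For a fine cap, there are at most $L'$ choices of $C$. The tag of $t$ in $y$ leaves at most $L'$ choices of $C'$, each contributing $O(\eta'\delta)$. The total is $O(\eta')$.

For a coarse cap, there are at most $L$ choices of $C$. At most $2L'$ constraints are fine-active at $t$ in $y$, since each is either fine-active at $t$ in the valid assignment $y-u$, or fine-active at $u$ in $y$. Each of these contributes $O(\delta)$, and every other $C'$ contributes $O(\eta'\delta)$. The total is $O(L\eta')+o(1)$.

Altogether the mass is $O(L\eta')+o(1)$, which is at most $\beta$ for small $\eta'$ and large $\Delta$. ∎

### 4.3 Accounting for Repeated Repairs

One difficulty remains. A transient literal can erase an earlier one, and later be erased in turn. Since a constant fraction of a domain may be blocked, such steps need not have small mass. We construct a potential that they reduce on average.

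Consider words over the alphabet $V$, in which two distinct letters commute when they have no common neighbor. Let $\mathcal W$ be the set of equivalence classes (Cartier & Foata, 1969). The map $h\mapsto uh$ is injective on $\mathcal W$, since deleting the first $u$ inverts it.

Put $D=(k\Delta)^2$ and $\theta=1/(eD)$. Then $\Phi_0=\sum_{h\in\mathcal W}\theta^{|h|}$ is finite. To see this, move each letter as far left as possible. The word becomes a sequence of layers of distinct commuting letters, and the layer after a layer $F$ is a subset of at most $D|F|$ specified letters. By induction on the number of layers, the continuations of $F$ have total weight at most $(1+e\theta)^{D|F|}\le e^{|F|}$.

For a neighbor $t$ of $w$, let $\operatorname{rank}_w(h,t)$ count the letters before the first $t$ in $h$ that are neighbors of $w$. It is $\infty$ if $t$ does not occur. The rank is well defined on $\mathcal W$, and $\sum_t2^{-\operatorname{rank}_w(h,t)}\le2$.

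Now let $y$ be a valid assignment in which some literals are *marked*. An arrow is *live* if its tail lies in $y$ and contains a marked literal. Put $Z=\eta^{-1}2^{(kM+1)/\eta}$ and $Z_1=(1+Z)^M$, and define
$$\lambda_h(C,\rho,t)=1+Z\min_{w\in\operatorname{dom}\rho}2^{-\operatorname{rank}_w(h,t)},\qquad \Phi(y)=\sum_{h\in\mathcal W}\theta^{|h|}\prod_{\text{live arrows}}\lambda_h .$$
Erasing literals does not increase $\Phi$. Adding $j$ literals, marked or not, with a valid result, multiplies it by at most $Z_1^j$.

**Lemma 4.** *Let $u\notin\operatorname{dom}y$, and regard the new literal of $y+a$ as marked. Let $\Phi_a$ be the maximum of $\Phi$ over the valid subsets of $y+a$ that omit some marked literal of $y$ belonging to a nogood in $y+a$. Put $\Phi_a=0$ if there is no such subset. For large $\Delta$,*
$$\sum_a\pi(a)\Phi_a\le O(\eta)\,\Phi(y).$$

*Proof.* Let $W(h)$ be the term of $h$ in $\Phi(y)$. Call a live arrow with head $u$ *weak* if $\lambda_h<1/\eta$. Call $h$ *exceptional* if at least $\eta\Delta$ arrows are weak.

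Passing from $h$ to $uh$ raises the factor of every arrow with head $u$ to $1+Z$. Any other factor changes only if its tail contains a neighbor of $u$. There are at most $k\Delta M$ such factors, and each retains at least half its value. For exceptional $h$ and large $\Delta$,
$$W(uh)\ge\theta\,2^{-k\Delta M}(\eta Z)^{\eta\Delta}\,W(h)=\theta2^\Delta W(h)\ge W(h)/\eta .$$
By injectivity, the exceptional words contribute at most $\eta\Phi(y)$ to $\Phi(y)$.

Fix $h$. Let $m(a)$ be the largest value of $2^{-\operatorname{rank}_u(h,t)}$ over the heads $t$ of arrows whose tail lies in $y+a$ and involves $u$, or $0$ if there are none. By (3) and the definition of arrows, a given $t$ occurs for a set of values of mass $O(\sqrt\Delta K_\eta\delta)$. So $\sum_a\pi(a)m(a)=o(1)$. In any valid subset of $y+a$, the new live arrows contribute a factor of at most
$$(1+Zm(a))^M\le1+Z_1m(a),$$
whose mean is $1+o(1)$.

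If $h$ is not exceptional, discard the values excluded in Lemma 3(a), and those with $\rho+a\in\mathcal F_C$ for a weak arrow $(C,\rho,u)$. By Lemma 2(c), their total mass is $O(\eta)$. For any other $a$, omitting the marked literal destroys a live arrow whose factor is at least $1/\eta$.

Thus the term of $h$, maximized over the permitted subsets and averaged over $a$, is at most $(O(\eta)+o(1))W(h)$ if $h$ is not exceptional. It is at most $(1+o(1))W(h)$ otherwise. Summing over $h$ completes the proof. ∎

### 4.4 Algorithm Properties

**Theorem 1.** *For every $k\ge2$ and $\gamma<1$ there is a $\Delta_0$ such that $\mathcal P(k,\Delta,\gamma\Delta^{-k})$ has a leak-free solver for all $\Delta\ge\Delta_0$. Under this solver, disjoint sets of variables that share no constraint receive independent values.*

*Proof.* Put $z=2^{2k+1}\kappa/\varepsilon$, and choose the remaining constants in this order.

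1. Take $\eta$ so small that the $O(\eta)$ of Lemma 3(a) is at most $\varepsilon$, and that of Lemma 4 is at most $1/(6z)$. This fixes $L$, $M$ and $Z_1$.
2. Put $s=18Z_1$, and take $\omega\in(0,1/6]$ with $6\omega Z_1(1+zs)\le\varepsilon/2$.
3. Put $\xi=\omega/(4k)$ and $\beta=\frac\omega2\left(\frac{\xi}{zsZ_1}\right)^{2k}$. Take $\eta'$ and $\Delta_0$ from Lemmas 3 and 4.

Condition (a) of Lemma 1 follows from Lemmas 2(b) and 3(a). To verify condition (b), fix $A$, $H$ and $x$. We encode each reduced history by a sequence of priced tokens.

**The encoding.** A transient literal is *hidden* until its value has been recorded, and *marked* afterwards. The decoder knows the set of holes and keeps a *visible* assignment, initially $x-H$. It agrees with the true assignment, except that at a variable $w$ holding a hidden literal it shows either $x_w$ or nothing.

A move at $u$ starts with one of three tokens.

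- **Final**, price $1$: the literal drawn is final, so its value is $x_u$. It becomes visible.
- **Silent**, price $1$: the literal is transient and nothing fires. It stays hidden and is not shown.
- **Value $a$**, price $z\pi(a)$: the literal is transient and something fires. It becomes visible and marked.

The move continues with tokens of three other kinds.

- **Flag $w$**, price $\xi$. Suppose the first visible nogood is not contained in the true assignment. Then one of its variables $w$ holds a hidden literal. The token names $w$ and removes it from the visible assignment.
- **Reveal $\nu$**, price $\pi(\nu)(z/\xi)^{|\nu|}$. Here $\nu\ne\emptyset$ is the set of hidden literals in the nogood about to fire. They become visible and marked.
- **Fire $S$**, price $2^{-2k-1}$. The subset $S$ of the first visible nogood is erased.

To encode a firing of $\sigma$, flag as long as possible, reveal the hidden literals of $\sigma$ if there are any, and flag again as long as possible. The first visible nogood is now $\sigma$, so we can issue the Fire token. At the end of the move, flag as long as possible, which makes the visible assignment valid.

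The tokens determine the history. Each hidden literal is flagged at most once, and there are no more firings than transient literals. Hence the product of the prices is at least the cost of the history.

**One move.** Between moves, let $y$ be the visible assignment and put
$$U=s^{\#\text{holes}+\#\text{marked}}\ \Phi(y)/\Phi_0 .$$
We claim that the sum, over the encodings of the next move, of the price times the new value of $U$ is at most the current value of $U$.

The exponent of $s$ falls by one at a Final or Silent token, and rises by $|\nu|$ at a Reveal token. Other tokens leave it unchanged. The factor $\Phi$ grows by at most $Z_1$ per drawn or revealed literal. Accordingly, multiply the price of each Reveal token by $(sZ_1)^{|\nu|}$.

At any point in a move, the possible Fire tokens have total price at most $1/2$, and the possible Flag tokens at most $2k\xi=\omega/2$. Just before a Reveal token, the first visible nogood, if any, lies in the true assignment. It therefore does not precede $\sigma$, and Lemma 3(b) applies. The possible Reveal tokens thus have total adjusted price at most $\beta(zsZ_1/\xi)^{2k}=\omega/2$.

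Summing geometric series, the continuations of a first token have total adjusted price at most $3$. Those with only Fire tokens total at most $2$, and the others at most $6\omega$. Relative to $U$, the contributions are as follows.

- Moves that start with Final or Silent contribute at most $2\cdot3Z_1/s=1/3$.
- Moves that start with Value and contain a Flag or Reveal token contribute at most $6\omega zZ_1\le1/3$.
- The remaining moves consist of a Value token and at least one Fire token. They are not idle, so their first firing erases a previously marked literal. By Lemma 4, they contribute at most $2z/(6z)=1/3$.

This proves the claim.

**All moves.** Initially $U=s^{|H|}$, and at the end of a history $U=1$. By the claim, the total cost is at most $s^{|H|}$. If $|H|=1$ and there is a transient literal, the first move erases an initial literal, and so contains a Reveal token. These histories have total cost at most
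$$s\cdot6\omega Z_1(1/s+z)\le\varepsilon/2 .$$
So Lemma 1 applies.

**Correctness and privacy.** Sample from the distribution of Lemma 1, and drop the copy indices and tags. By Lemma 2(a), the result is a solution.

The extended domain of $u$ and the caps centered at $u$ are determined by the view of $\{u\}$. A member of $\mathcal F_C$ lies inside $A$ only if $C$ meets $A$. So the view of $A$ determines all domains and nogoods inside $A$, and hence the marginal on $A$.

Finally, the variables of a nogood form a connected set in the neighbor relation. No nogood inside $A\cup B$ can therefore meet two disjoint sets $A,B$ that share no constraint, and Lemma 1 gives independence. ∎

## 5. Inevitable Leaks at the Threshold

**Theorem 2.** *For $k,\Delta\ge2$, there is a finite family of satisfiable, acyclic instances in $\mathcal P(k,\Delta,\Delta^{-k})$, all on the same variables, that has no leak-free solver.*

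*Proof.* All domains are $\{1,\dots,\Delta\}$. Each constraint forbids one tuple of $k$ literals, and each literal occurs in at most one constraint. The family consists of all such instances on a sufficiently large fixed set of variables whose incidence graph is a forest. To satisfy one, root each tree at a variable, and let every other variable avoid its literal in its parent constraint.

Suppose a leak-free solver exists. We maintain an instance, a set $A$ of *queried* variables, and an assignment of $A$ that has positive probability. Initially there are no constraints and $A$ is empty. Two operations preserve this invariant.

- Add a constraint on unqueried variables in distinct components. The view of $A$ does not change.
- Query a variable, giving it any value of positive conditional probability.

A literal is *true* if its variable was queried and received that value. It is *free* if its variable is unqueried and the literal occurs in no constraint. A *supplier* is a procedure that can be run at any time, operates only on a bounded number of previously unused variables, and returns a free literal.

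We claim that, for $0\le i\le k$ and any $k-i$ suppliers, there is a procedure on boundedly many unused variables that produces a constraint with $i$ true literals. Its other literals come from one run of each supplier, and the variables of those runs undergo no further operation.

For $i=0$, run the suppliers and forbid the tuple that they return.

Assume the claim for $i$, and let $k-i-1$ suppliers be given. We define procedures $Q_0,\dots,Q_\Delta$, each returning an unqueried variable $v$. The procedure $Q_0$ returns an unused variable. The procedure $Q_{j+1}$ applies the claim for $i$ to the given suppliers and one more: run $Q_j$, and return the literal $v=j+1$. It then returns the variable $v$ that this last supplier contributed to the constraint produced.

By induction on $j$, after $Q_j$ each of the literals $v=1,\dots,v=j$ lies in a constraint with $i$ true literals and $k-i-1$ literals from the given suppliers. The other literals of $v$ are free. Now run $Q_\Delta$ and query $v$. Whatever value it takes, one of its constraints has $i+1$ true literals. This proves the claim.

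For $i=k$, the solver violates a constraint with positive probability, a contradiction. ∎

The obstruction survives small errors. The possible output distributions on this finite family form a compact set, on which failure probabilities and statistical distances are continuous. So there is a constant $c(k,\Delta)>0$ such that every algorithm either fails with probability at least $c$, or gives some coalition outputs at statistical distance at least $c$ on two instances with the same view.

## 6. Fast Cascade: Adding Efficiency

The distribution of Theorem 1 can be computed from Properties 1 and 2 by linear algebra, in exponential time. Giving up a factor in the degree that depends only on $k$ yields an explicit bound and a fast, exact sampler. We count arithmetic operations and coins of rational bias at unit cost.

**Theorem 3.** *Let $\delta=1/(100k2^k\Delta)$ and $p<\delta^k$. Then $\mathcal P(k,\Delta,p)$ has a leak-free solver. For fixed $k$, $\Delta$ and maximum domain size, it can be sampled exactly in expected time $O(|V|)$.*

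*Proof.* **Nogoods.** We forbid dangerous partial assignments, in the spirit of Beck (1991). For a constraint $C$ of arity $j$, let $\mathcal F_C$ consist of the minimal $\sigma$ within its scope with
$$\Pr_\pi[\,C\text{ is violated}\mid\sigma\,]\ge\delta^{j-|\sigma|}.$$
These are nonempty, and every forbidden tuple contains one. By minimality and Markov's inequality, the assignments $\tau$ of $S$ with $\rho\cup\tau\in\mathcal F_C$ have mass at most $\delta^{|S|}$. In particular, Lemma 1(a) holds with $\varepsilon=1/2$.

**Skeletons.** Give each nogood one *type* $(C,\operatorname{dom}\sigma)$, and order the nogoods by type. Each type fires at most once per attempt. A *slot* of $u$ is a type involving $u$ together with one of its variables. There are at most $N=k2^{k-1}\Delta$ slots, and $N\delta=1/200$.

The *skeleton* of a history with one initial hole is a tree with a node for each attempt. A node lists the slots erased in that attempt, and its children are the next attempts at the erased variables. Let $m$ be the number of edges, which is the number of transient literals.

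The skeleton determines the sequence of attempts and of firing types. Undo these backwards from $x$. The literals restored at a firing have mass at most $\delta^{|S|}$. So the sum of $\prod_\ell\pi(\ell)$ over the histories with a given skeleton is at most $\delta^m$.

Since $(1+32\delta\cdot\frac54)^N\le e^{1/5}<\frac54$, induction on depth gives
$$\sum_{\text{skeletons},\ m\ge1}(32\delta)^m\le\tfrac14 .\tag{4}$$
As $\kappa/\varepsilon=16$, this proves Lemma 1(b), using one tree per initial hole. The solver is leak-free as in Theorem 1.

**Estimating ratios.** Let $Q=f_A(x)/f_{A-v}(x-v)$. By recursion on $|A|$, we construct a random variable $\Xi\in\{-1,0,1\}$ with $Q=1+\mathbb E\,\Xi/4$. Such a variable provides two estimators, each of which returns $0$ with the remaining probability.

- For $Q/2$, return $1$ with probability $1/2$, and $\Xi$ with probability $1/8$.
- For $1/(2Q)$, return a product of $i$ independent copies of $-\Xi$ with probability $4^{-i}/2$, for each $i\ge0$.

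To generate $\Xi$, proceed as follows, returning $0$ whenever a step rejects.

1. Grow a skeleton from $v$, including each slot independently with probability $100\delta$. A given skeleton appears with probability at least $(100\delta)^m2^{-m-1}$. Reject if $m=0$, and otherwise accept with the probability that makes its overall probability exactly $4(4\delta)^m$.
2. Undo the skeleton from $x$. At each firing, restore each eligible $\tau$ with probability $\pi(\tau)/\delta^{|S|}$, and reject with the remaining probability. Also reject unless the result is a history with this skeleton. Let $y$ be its starting state.
3. If $y$ and $x-v$ differ in $d\le m$ variables, write $f_{A-v}(y)/f_{A-v}(x-v)=\prod_{i=1}^dQ_i/Q'_i$ as in Lemma 1. These are ratios on smaller sets. With probability $4^{d-m}$, return the sign of the history times the product of independent estimators of all $Q_i/2$ and $1/(2Q'_i)$. Otherwise reject.

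By (2), $\mathbb E\,\Xi=4(Q-1)$.

Each pair of estimators makes $1/8+2/9<1/2$ recursive calls on average. By (4), one call therefore makes at most $\sum2m(4\delta)^m\le1/16$ further calls on average. Step 1 is a branching process with bounded offspring of mean at most $1/2$, and the work within a call is polynomial in $m$. So $\Xi$ takes expected constant time.

**Sampling.** Assign the variables one at a time. Given $x$ on $A-v$, propose a uniform value $a$, and reject it if $x+a$ is invalid. Otherwise accept with probability $1/2+\Xi/8$, whose mean is $Q/2$. By Property 1, each proposal succeeds with probability $1/2$, and the accepted value has the correct conditional distribution. ∎

The solver can be run without a trusted party. Under the Decisional Diffie–Hellman (DDH) assumption, every polynomial-time functionality can be computed securely on any connected synchronous network with a known size bound, while hiding the topology from any static, honest-but-curious coalition (Akavia et al., 2020).

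**Corollary 1.** *Fix parameters as in Theorem 3, including the domain size, and assume DDH. Suppose that the set of agents is public, each agent owns one variable, the constraint graph is connected, and neighbors communicate synchronously. Then a polynomial-time protocol solves the DisCSP with negligible failure probability. Everything that a static, honest-but-curious coalition sees, including its own decisions, can be simulated from its initial knowledge alone, up to computational indistinguishability.*

*Proof.* In a call to $\Xi$, the skeleton size and the number of further calls have uniformly exponential tails. The latter has conditional mean at most $1/16$. By a Chernoff bound, the total number of calls also has an exponential tail. Stopping the sampler after a polynomial number of steps therefore changes its distribution negligibly.

Compute this truncated sampler with the cited protocol. Its simulator needs only the coalition's initial knowledge and outputs. To supply the outputs, run the sampler on the instance consisting of the constraints that the coalition knows. By Theorem 3, these outputs have the right distribution, up to negligible error. ∎

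## 7. Conclusion

For every fixed arity $k\ge2$ and large degree, a solution can be chosen so as to reveal nothing about the rest of the problem up to $p\Delta^k=1-o(1)$, and this is impossible at $p\Delta^k=1$. The threshold is a worst case over the class, and particular kinds of constraints may remain leak-free beyond it.

The value of $\Delta_0$ in our proof is very large. We do not know whether $p\Delta^k<1$ suffices for every $\Delta$, or whether exact sampling is possible in expected polynomial time all the way to the threshold. It also remains to determine how much must leak between the privacy threshold and the threshold of the Local Lemma.

## References

Akavia, A., LaVigne, R., & Moran, T. (2020). Topology-hiding computation on all graphs. *Journal of Cryptology, 33*.

Akbari, A., Coiteux-Roy, X., d'Amore, F., Le Gall, F., Lievonen, H., Melnyk, D., Modanese, A., Pai, S., Renou, M.-O., Rozhoň, V., & Suomela, J. (2025). Online locality meets distributed quantum computing. In *STOC*.

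Balister, P., Bollobás, B., Lee, J., & Narayanan, B. (2018). Line percolation. *Random Structures & Algorithms, 52*.

Balogh, J., Bollobás, B., Morris, R., & Riordan, O. (2012). Linear algebra and bootstrap percolation. *Journal of Combinatorial Theory, Series A, 119*.

Beck, J. (1991). An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms, 2*.

Beimel, A., Malkin, T., Nissim, K., & Weinreb, E. (2007). How should we solve search problems privately? In *CRYPTO*.

Brandt, S., Fischer, O., Hirvonen, J., Keller, B., Lempiäinen, T., Rybicki, J., Suomela, J., & Uitto, J. (2016). A lower bound for the distributed Lovász local lemma. In *STOC*.

Brandt, S., & Göttlicher, T. (2026). A post-quantum lower bound for the distributed Lovász local lemma. In *SODA*.

Cartier, P., & Foata, D. (1969). *Problèmes combinatoires de commutation et réarrangements*. Lecture Notes in Mathematics 85. Springer.

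Erdős, P., & Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.

Faltings, B., Léauté, T., & Petcu, A. (2008). Privacy guarantees through distributed constraint satisfaction. In *IAT*.

Gavoille, C., Kosowski, A., & Markiewicz, M. (2009). What can be observed locally? In *DISC*.

Holroyd, A. E., & Liggett, T. M. (2016). Finitely dependent coloring. *Forum of Mathematics, Pi, 4*, e9.

Léauté, T., & Faltings, B. (2013). Protecting privacy through distributed computation in multi-agent decision making. *Journal of Artificial Intelligence Research, 47*, 649–695.

Moran, T., Orlov, I., & Richelson, S. (2015). Topology-hiding computation. In *TCC*.

Moser, R. A., & Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *Journal of the ACM, 57*.

Tassa, T., Grinshpoun, T., & Yanai, A. (2019). A privacy preserving collusion secure DCOP algorithm. arXiv:1905.09013.

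Timár, Á. (2024). Finitely dependent random colorings of bounded degree graphs. arXiv:2402.17068.
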